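# Strong Duality and Existence of Solutions for Second-Order Mixed Symmetric Dual Programs

Claude

*Autonomous unpublished manuscript*

We study second-order mixed symmetric dual programs with support functions. For the pair of Agarwal, Ahmad, Gupta, and Kailey with $C^3$ data, strong duality is proved at every global optimum with nonsingular Hessians, provided that the second-order $F$-convexity/pseudoconvexity assumptions of weak duality hold for all auxiliary vectors. If these assumptions hold only for feasible auxiliary vectors, the conclusion remains true for functions concave in the second variable. The auxiliary vectors need not vanish at the optimum. For convex-concave functions with Hessians nonsingular somewhere, the same assumptions imply that both programs have optimal solutions. We also show that the third-derivative hypothesis of the earlier theorem contradicts its other hypotheses whenever it is not void.

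## 1. Introduction

A dual program certifies optimality, and a strong duality theorem guarantees that a certificate exists. In a symmetric pair each program is the dual of the other, so one such theorem serves both programs.

Dantzig et al. [1] developed symmetric duality for nonlinear programs, and Mond and Schechter [2] admitted support functions in the objectives. After Mangasarian [3] had introduced second-order duals, second-order symmetric pairs of Wolfe or Mond-Weir type were investigated by Gulati et al. [4], Hou and Yang [5], and Gulati and Gupta [6]. Gulati et al. [7] treated cone constraints. Husain and Ahmad [8] corrected inconsistencies in some earlier strong duality theorems.

Chandra et al. [9] joined the two types in a mixed pair. Agarwal et al. [10] gave its nondifferentiable second-order form, which is the work closest to ours. Later, Ahmad et al. [11] and Dubey et al. [12] considered mixed and unified higher-order pairs over cones.

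As far as we know, the strong duality theorems for such second- and higher-order pairs follow one scheme. The Fritz John conditions are written down, and hypotheses are added that force the auxiliary vectors to vanish. Besides nonsingular Hessians, Theorem 3.2 of [10] requires a definiteness and sign condition, a nonzero constraint vector, and a definite matrix of third derivatives.

In this paper, we allow nonzero auxiliary vectors and construct the dual solution at a possibly different point. The results are as follows.

(i) At a global optimum of the primal of [10], the three additional hypotheses can be deleted if the weak duality assumptions hold and the functions are concave in the second variable (Theorem 3.2). This extends to closed convex cones, with one more assumption when the Mond-Weir variables are restricted.

(ii) For the pair of [10] with $C^3$ data, concavity need not be assumed if the second-order concavity assumptions hold for all auxiliary vectors (Theorem 3.3).

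(iii) For convex-concave functions, the hypotheses of strong and converse duality imply that optimal solutions exist. Not even feasibility has to be assumed (Theorem 3.5).

(iv) For $C^3$ data, the hypotheses of [10, Theorem 3.2] are contradictory whenever the Wolfe part contains a $y$ variable. In the remaining case, the hypothesis on the constraint vector is superfluous (Theorem 3.6).

## 2. Preliminaries

For a closed convex cone $X\subseteq R^n$, let $X^*=\{a: a^Tx\ge 0 \text{ for all } x\in X\}$.

*Definition 2.1.* The support function of a nonempty compact convex set $C$ is $S(x\mid C)=\max\{x^Tw:w\in C\}$. Its subdifferential at $x$ is $\{w\in C: x^Tw=S(x\mid C)\}$.

*Definition 2.2.* A real functional $F(x,u;a)$ is called sublinear if it is subadditive and positively homogeneous in $a$.

*Definition 2.3.* A $C^2$ function $\psi$ is second-order $F$-convex on $X$ at $u\in R^n$ with respect to $q$ if, for all $x\in X$,
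$$\psi(x)-\psi(u)+\tfrac12q^T\nabla^2\psi(u)q\ \ge\ F\big(x,u;\nabla\psi(u)+\nabla^2\psi(u)q\big).\tag{2.1}$$
It is second-order $F$-pseudoconvex if the left side of (2.1) is nonnegative whenever the right side is. The concave notions are obtained by applying these to $-\psi$.

The first lemma is standard.

**Lemma 2.4.** *Let $\bar x$ be a local minimizer of $\psi+S(\cdot\mid C)$ over a closed convex cone $X$, with $\psi$ differentiable at $\bar x$. Then some $w\in C$ satisfies*
$$\bar x^Tw=S(\bar x\mid C),\qquad \nabla\psi(\bar x)+w\in X^*,\qquad \bar x^T(\nabla\psi(\bar x)+w)=0.$$

*Proof.* Differentiation along segments shows that $\bar x$ minimizes the convex function $\nabla\psi(\bar x)^Tx+S(x\mid C)$ over $X$. Apply the subdifferential sum rule [13, Theorem 23.8]. □

The next lemma is our main tool. It derives the existence of a minimizer from a lower bound on the Newton decrement.

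**Lemma 2.5.** *Let $k:R^m\to R$ be a convex $C^2$ function with $\inf k=0$ whose Hessian is nonsingular at some point. Suppose that, for all $y$ and $p$,*
$$\nabla k(y)+\nabla^2k(y)p=0\ \Longrightarrow\ p^T\nabla^2k(y)p\ge 2k(y).\tag{2.2}$$
*Then $k$ has exactly one minimizer, and $k(y)\to\infty$ as $\|y\|\to\infty$.*

*Proof.* Put $\sigma=\sqrt k$. We first show that $\nabla^2\sigma$ is not positive definite at any point where $k>0$. At such a point,
$$B=\nabla^2k=2\sigma\nabla^2\sigma+2\nabla\sigma\nabla\sigma^T$$
would be positive definite. Let $p=-B^{-1}\nabla k$ and $\beta=p^TBp=-2\sigma\nabla\sigma^Tp$. By (2.2), $\beta\ge2k>0$, so $p\neq0$. Hence
$$\beta>2(\nabla\sigma^Tp)^2=\frac{\beta^2}{2k},$$
which contradicts $\beta\ge 2k$.

Let $\Gamma$ be the set of nonzero vectors $\nabla k(y)$ with $\nabla^2k(y)$ nonsingular. It is nonempty and open by the inverse function theorem. Fix $\tau\in\Gamma$. The convex function $k(y)-\tau^Ty$ has a unique minimizer, so it tends to $\infty$ with $\|y\|$. Therefore the minimum
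$$\mu(\alpha)=\min\{k(y):\tau^Ty=\alpha\}$$
is attained for every $\alpha\in R$. The function $\mu$ is finite and convex, and $\mu(\alpha)\to\infty$ as $\alpha\to\infty$.

We claim that $\sqrt\mu$ is concave on every interval where $\mu>0$. Otherwise such an interval contains numbers $\alpha_1<\alpha_0<\alpha_2$ with $\sqrt{\mu(\alpha_0)}<\ell(\alpha_0)$, where $\ell$ is the affine function agreeing with $\sqrt\mu$ at $\alpha_1$ and $\alpha_2$. On the slab $\alpha_1\le\tau^Ty\le\alpha_2$, consider
$$\omega(y)=\sigma(y)-\ell(\tau^Ty).$$
This function is nonnegative on the two bounding hyperplanes and outside a bounded set, and it is negative somewhere. Intersect the slab with a large closed ball. For small $\varepsilon>0$, the minimum of $\omega(y)-\varepsilon\|y\|^2$ over this compact set is attained at an interior point. There $k>0$ and $\nabla^2\sigma\succeq2\varepsilon I$, contrary to the first paragraph. This proves the claim.

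A positive concave function on $R$ is constant, so $\mu$ has a zero. Let $\bar\alpha$ be its largest zero, and choose $y_1$ in $Z=\{y:k(y)=0\}$ with $\tau^Ty_1=\bar\alpha$. With $c=\mu(\bar\alpha+1)>0$, the claim and continuity give
$$\mu(\bar\alpha+\theta)\ge c\,\theta^2\qquad(0\le\theta\le1).$$
Since $k(y_1)=0$ and $\nabla k(y_1)=0$, Taylor's formula yields
$$d^T\nabla^2k(y_1)d\ge2c(\tau^Td)^2\tag{2.3}$$
when $\tau^Td\ge0$, and hence for all $d$.

If $y_2\in Z$, then $k$ vanishes on $[y_1,y_2]$, and (2.3) gives $\tau^T(y_2-y_1)=0$. Thus $\tau^Ty$ is constant on $Z$ for every $\tau$ in the open set $\Gamma$, so $Z$ is a single point. Finally, a finite convex function with a unique minimizer tends to $\infty$ with $\|y\|$. □

The proof of the last lemma adapts the argument of Chern and Lashof [14] and Hartman and Nirenberg [15] on the fibers of a degenerate gradient map.

**Lemma 2.6.** *Let $k:R^m\to R$ be $C^3$ and bounded below, and write $B=\nabla^2k$. If $B(y)$ is positive semidefinite whenever $\nabla k(y)\in\operatorname{range}B(y)$, then $k$ is convex.*

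*Proof.* Suppose that the open set on which $B$ has a negative eigenvalue is nonempty. Let $\rho$ be the largest rank of $B$ on this set, and let $\Omega$ be the open subset where the rank is $\rho$.

By the constant rank theorem, near each point of $\Omega$ the map $\nabla k$ has a $\rho$-dimensional image manifold $\Sigma$, and its fibers are manifolds with tangent spaces $\ker B(y)$. As $B$ is symmetric, $\ker B(y)$ is the normal space of $\Sigma$ at $\nabla k(y)$. It is therefore constant along each local fiber, and the fiber is an open piece of an affine subspace. By connectedness,
$$d\in\ker B(y),\quad [y,y+d]\subset\Omega\ \Longrightarrow\ \nabla k(y+d)=\nabla k(y).\tag{2.4}$$

Take $y_0\in\Omega$. By hypothesis $\nabla k(y_0)\notin\operatorname{range}B(y_0)$, so some $e\in\ker B(y_0)$ satisfies $\nabla k(y_0)^Te<0$. If the ray $y_0+\theta e$, $\theta\ge0$, stayed in $\Omega$, then (2.4) would make $k$ unbounded below. Let $\theta^*>0$ be the first value for which $y_0+\theta^*e\notin\Omega$.

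Let $d(y)$ be the orthogonal projection of $e$ onto $\ker B(y)$. It is $C^1$ near $y_0$. Fix $\theta\in[0,\theta^*)$. For $y$ close to $y_0$, the segment $[y,y+\theta d(y)]$ lies in $\Omega$, so $\nabla k(y+\theta d(y))=\nabla k(y)$. Differentiation at $y_0$ gives
$$B(y_0+\theta e)\big(I+\theta\,d'(y_0)\big)=B(y_0).$$
Letting $\theta\to\theta^*$, we find that $B(y_0+\theta^*e)$ has rank at least $\rho$. Being a limit of matrices of rank $\rho$, it has rank exactly $\rho$. The number of negative eigenvalues is constant along a continuous path of symmetric matrices of constant rank. Hence $y_0+\theta^*e\in\Omega$, a contradiction. □

## 3. Second-Order Mixed Nondifferentiable Symmetric Dual Programs over Cones

Partition $\{1,\dots,n\}$ into $J_1,J_2$ and $\{1,\dots,m\}$ into $K_1,K_2$, empty parts being allowed. Write $x=(x^1,x^2)$ and $y=(y^1,y^2)$ accordingly, and split $u,v,w,z$ in the same way. The data are:

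(i) $C^2$ functions $f:R^{|J_1|}\times R^{|K_1|}\to R$ and $g:R^{|J_2|}\times R^{|K_2|}\to R$,

(ii) nonempty compact convex sets $C_i\subset R^{|J_i|}$ and $D_i\subset R^{|K_i|}$,

(iii) closed convex cones $P_i\subseteq X_i\subseteq R^{|J_i|}$ and $Q_i\subseteq Y_i\subseteq R^{|K_i|}$.

*Primal problem (SMNP).* Minimize $G(x,y,z,p,r)=\Phi_1+\Phi_2$, where
$$\begin{aligned}
\Phi_1&=f+S(x^1\mid C_1)-(y^1)^T\big[\nabla_{y^1}f+\nabla_{y^1y^1}f\,p\big]-\tfrac12p^T\nabla_{y^1y^1}f\,p,\\
\Phi_2&=g+S(x^2\mid C_2)-(y^2)^Tz^2-\tfrac12r^T\nabla_{y^2y^2}g\,r,
\end{aligned}$$
subject to
$$a^1:=z^1-\nabla_{y^1}f-\nabla_{y^1y^1}f\,p\in Q_1^*,\quad x^1\in X_1,\quad z^1\in D_1,\tag{3.1}$$
$$a^2:=z^2-\nabla_{y^2}g-\nabla_{y^2y^2}g\,r\in Q_2^*,\quad (y^2)^Ta^2\le0,\quad x^2\in X_2,\quad z^2\in D_2.\tag{3.2}$$
Here $f$ is evaluated at $(x^1,y^1)$ and $g$ at $(x^2,y^2)$.

*Dual problem (SMND).* Maximize $H(u,v,w,q,s)=\Psi_1+\Psi_2$, where
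$$\begin{aligned}
\Psi_1&=f-S(v^1\mid D_1)-(u^1)^T\big[\nabla_{x^1}f+\nabla_{x^1x^1}f\,q\big]-\tfrac12q^T\nabla_{x^1x^1}f\,q,\\
\Psi_2&=g-S(v^2\mid D_2)+(u^2)^Tw^2-\tfrac12s^T\nabla_{x^2x^2}g\,s,
\end{aligned}$$
subject to
$$b^1:=w^1+\nabla_{x^1}f+\nabla_{x^1x^1}f\,q\in P_1^*,\quad v^1\in Y_1,\quad w^1\in C_1,\tag{3.3}$$
$$b^2:=w^2+\nabla_{x^2}g+\nabla_{x^2x^2}g\,s\in P_2^*,\quad (u^2)^Tb^2\le0,\quad v^2\in Y_2,\quad w^2\in C_2.\tag{3.4}$$
Here $f$ is evaluated at $(u^1,v^1)$ and $g$ at $(u^2,v^2)$.

When $P_i,Q_i$ are the nonnegative orthants and $X_i,Y_i$ are the whole spaces, these are the programs of [10]. We call this the *original pair*. Each program splits into two independent blocks, of Wolfe type for $i=1$ and of Mond-Weir type for $i=2$.

We use the following assumptions, in which $F_1,F_2,G_1,G_2$ are sublinear functionals.

**(H1)** Whenever (3.1) holds, $f(x^1,\cdot)-(\cdot)^Tz^1$ is second-order $F_2$-concave on $Y_1$ at $y^1$ with respect to $p$, and $F_2(v^1,y^1;a)+a^Ty^1\ge0$ for all $v^1\in Y_1$, $a\in Q_1^*$.

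**(H2)** Whenever (3.2) holds, $g(x^2,\cdot)-(\cdot)^Tz^2$ is second-order $G_2$-pseudoconcave on $Y_2$ at $y^2$ with respect to $r$, and $G_2(v^2,y^2;a)+a^Ty^2\ge0$ for all $v^2\in Y_2$, $a\in Q_2^*$.

**(H3)** Whenever (3.3) holds, $f(\cdot,v^1)+(\cdot)^Tw^1$ is second-order $F_1$-convex on $X_1$ at $u^1$ with respect to $q$, and $F_1(x^1,u^1;b)+b^Tu^1\ge0$ for all $x^1\in X_1$, $b\in P_1^*$.

**(H4)** Whenever (3.4) holds, $g(\cdot,v^2)+(\cdot)^Tw^2$ is second-order $G_1$-pseudoconvex on $X_2$ at $u^2$ with respect to $s$, and $G_1(x^2,u^2;b)+b^Tu^2\ge0$ for all $x^2\in X_2$, $b\in P_2^*$.

For the original pair, these are the assumptions of [10, Theorem 3.1] at all feasible points, with conditions (A)–(D) there taken for every value of the first argument of the functionals. We say that an assumption holds *in all directions* if its convexity requirement holds with respect to every auxiliary vector, and not only the feasible one.

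Put
$$\begin{aligned}
L_1(x^1,v^1)&=f(x^1,v^1)+S(x^1\mid C_1)-S(v^1\mid D_1),\\
L_2(x^2,v^2)&=g(x^2,v^2)+S(x^2\mid C_2)-S(v^2\mid D_2).
\end{aligned}$$
Weak duality follows as in [10]. We include the argument because its intermediate inequalities are needed later.

**Theorem 3.1** (Weak duality). *Under (H1) and (H2), every feasible point of the $i$th primal block satisfies*
$$\Phi_i\ge L_i(x^i,v^i)\quad\text{for all }v^i\in Y_i.\tag{3.5}$$
*Under (H3) and (H4), every feasible point of the $i$th dual block satisfies $\Psi_i\le L_i(x^i,v^i)$ for all $x^i\in X_i$. Under all four assumptions, $G\ge H$ for all feasible points.*

*Proof.* By (H1), for $v^1\in Y_1$,
$$f(x^1,y^1)-(y^1)^Tz^1-f(x^1,v^1)+(v^1)^Tz^1-\tfrac12p^T\nabla_{y^1y^1}f\,p\ \ge\ F_2(v^1,y^1;a^1)\ \ge\ -(y^1)^Ta^1.$$
Inserting the value of $a^1$ gives
$$\Phi_1\ge f(x^1,v^1)+S(x^1\mid C_1)-(v^1)^Tz^1.\tag{3.6}$$
By (H2) and (3.2), $G_2(v^2,y^2;a^2)\ge-(y^2)^Ta^2\ge0$ for $v^2\in Y_2$. Pseudoconcavity gives
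$$\Phi_2\ge g(x^2,v^2)+S(x^2\mid C_2)-(v^2)^Tz^2.\tag{3.7}$$
Since $(v^i)^Tz^i\le S(v^i\mid D_i)$, we obtain (3.5).

Minimizing $-H$ is the problem (SMNP) for the functions $\tilde f(v^1,u^1)=-f(u^1,v^1)$ and $\tilde g(v^2,u^2)=-g(u^2,v^2)$, with $(C_i,P_i,X_i)$ and $(D_i,Q_i,Y_i)$ interchanged. This symmetry gives the second assertion, and the third follows by addition. □

**Theorem 3.2** (Strong duality). *Let (H1) and (H2) hold, and let $(\bar x,\bar y,\bar z,\bar p,\bar r)$ be a global optimal solution of (SMNP). Suppose that*

(i) *each of the matrices $\nabla_{y^1y^1}f(\bar x^1,\cdot)$ and $\nabla_{y^2y^2}g(\bar x^2,\cdot)$ is nonsingular at some point,*

(ii) *$f(\bar x^1,\cdot)$ and $g(\bar x^2,\cdot)$ are concave on $R^{|K_1|}$ and $R^{|K_2|}$,*

(iii) *either $Y_2=R^{|K_2|}$, as in the original pair, or (H1) also holds with the data $(g,D_2,Q_2,X_2,Y_2)$ in place of $(f,D_1,Q_1,X_1,Y_1)$.*

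*Then there are $\hat y$ and $\bar w$ such that $(u,v,w,q,s)=(\bar x,\hat y,\bar w,0,0)$ is feasible for (SMND) and*
$$H(\bar x,\hat y,\bar w,0,0)=G(\bar x,\bar y,\bar z,\bar p,\bar r).$$
*If (H3) and (H4) also hold, this point is a global optimal solution of (SMND).*

*Proof.* The blocks are independent, so the given solution is optimal in each of them. We treat one block at a time, omit its index, and denote its function by $f$ and its auxiliary vector by $p$.

*Step 1. The function $L(\bar x,\cdot)$ has a unique maximizer $\hat y$ on $Y$ and tends to $-\infty$ as $\|v\|\to\infty$ in $Y$.* This step uses only that $\bar x\in X$, not that it is optimal. It is trivial if the block has no $y$ variable.

By (i), the equation $a=0$ can be solved for $p$ at some $y$, with any $z\in D$. This gives a feasible point of the block, so (3.5) shows that
$$\kappa=\sup_{v\in Y}\{f(\bar x,v)-S(v\mid D)\}$$
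is finite.

The function equal to $S(\cdot\mid D)$ on $Y$ and to $+\infty$ elsewhere is the support function of the closed convex set $D-Y^*$. Since $f(\bar x,\cdot)$ is finite and concave, Fenchel's duality theorem [13, Theorem 31.1] gives
$$\kappa=\min_{t\in D-Y^*}\ \sup_{v}\{f(\bar x,v)-t^Tv\},$$
where the supremum is over the whole space. Let $t=z-a$ attain the minimum, with $z\in D$ and $a\in Y^*\subseteq Q^*$. Put
$$k(v)=\kappa+t^Tv-f(\bar x,v).$$
Then $k$ is convex, $\inf k=0$, and
$$f(\bar x,v)-S(v\mid D)\le\kappa-k(v)\qquad(v\in Y).\tag{3.8}$$

Suppose that $\nabla k(y)+\nabla^2k(y)p=0$, that is, $\nabla_yf(\bar x,y)+\nabla_{yy}f(\bar x,y)p=t$. In the first block, $(\bar x,y,z,p)$ is then feasible, with objective value
$$\Phi=\kappa+S(\bar x\mid C)-k(y)+\tfrac12p^T\nabla^2k(y)p.\tag{3.9}$$
By (3.5), $\Phi\ge\kappa+S(\bar x\mid C)$. Hence (2.2) holds.

In the second block, suppose first that $Y$ is the whole space. Then $a=0$ and $t=z$, so the point is again feasible with value (3.9), and (2.2) follows. Under the other alternative in (iii), the argument for the first block applies to the data of the second.

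By Lemma 2.5, $k$ has a unique zero $\hat y$ and tends to $\infty$ with $\|v\|$. By (3.8), every maximizing sequence in $Y$ converges to $\hat y$. As $Y$ is closed, $\hat y$ is the unique maximizer. The behavior at infinity also follows from (3.8).

*Step 2. Construction of primal feasible points for $x$ near $\bar x$.* Let $U=\{v\in Y:\|v-\hat y\|\le1\}$ and
$$\pi(x)=\max_{v\in U}\{f(x,v)-S(v\mid D)\},$$
and let $v(x)$ be any maximizer. By compactness and uniqueness, $v(x)\to\hat y$ as $x\to\bar x$. As in Danskin's theorem [16], the inequalities
$$f(x,\hat y)-f(\bar x,\hat y)\le\pi(x)-\pi(\bar x)\le f(x,v(x))-f(\bar x,v(x))$$
show that $\pi$ is differentiable at $\bar x$, with $\nabla\pi(\bar x)=\nabla_xf(\bar x,\hat y)$.

For $x\in X$ near $\bar x$, the point $v=v(x)$ is a local minimizer of $-f(x,\cdot)+S(\cdot\mid D)$ over $Y$. Lemma 2.4 gives $z\in D$ with
$$v^Tz=S(v\mid D),\qquad z-\nabla_yf(x,v)\in Y^*\subseteq Q^*,\qquad v^T\big(z-\nabla_yf(x,v)\big)=0.\tag{3.10}$$
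In either block, (3.10) makes $(x,v,z,0)$ feasible, with objective value $L(x,v)=\pi(x)+S(x\mid C)$.

*Step 3. Construction of the dual solution.* Let $\bar\Phi$ be the optimal value of the block. By Step 2 and (3.5), for $x\in X$ near $\bar x$,
$$\pi(x)+S(x\mid C)\ \ge\ \bar\Phi\ \ge\ L(\bar x,\hat y)=\pi(\bar x)+S(\bar x\mid C).$$
Thus $\bar\Phi=L(\bar x,\hat y)$, and $\bar x$ is a local minimizer of $\pi+S(\cdot\mid C)$ over $X$. Lemma 2.4 gives $\bar w\in C$ with
$$\bar x^T\bar w=S(\bar x\mid C),\qquad \nabla_xf(\bar x,\hat y)+\bar w\in X^*\subseteq P^*,\qquad \bar x^T\big(\nabla_xf(\bar x,\hat y)+\bar w\big)=0.\tag{3.11}$$
In either block, (3.11) makes $(\bar x,\hat y,\bar w,0)$ dual feasible, with $\Psi=L(\bar x,\hat y)=\bar\Phi$. Adding the two blocks gives $H=G$. The last assertion follows from Theorem 3.1. □

Second-order generalized convexity in all directions is known to be restrictive; see Zălinescu [17]. Together with Lemma 2.6, it leaves nonsingularity as the only further hypothesis.

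**Theorem 3.3** (Strong duality without a concavity hypothesis). *Let $f,g$ be $C^3$, and let $Y_1,Y_2$ be the whole spaces, as in the original pair. Let (H1) and (H2) hold in all directions. Then the conclusions of Theorem 3.2 hold at every global optimal solution satisfying its hypothesis* (i). *In particular, they hold if $\nabla_{y^1y^1}f(\bar x^1,\bar y^1)$ and $\nabla_{y^2y^2}g(\bar x^2,\bar y^2)$ are nonsingular.*

*Proof.* Only hypothesis (ii) of Theorem 3.2 needs verification. In the notation of its proof, put $k(v)=v^T\bar z-f(\bar x,v)$. By (3.6) or (3.7), $k$ is bounded below.

Suppose that $\nabla k(y)+Bp=0$, where $B=\nabla^2k(y)$. Then $(\bar x,y,\bar z,p)$ is feasible for the block, with $a=0$. Hence $k$ is second-order $F$-pseudoconvex at $y$ with respect to every vector, where $F$ is $F_2$ or $G_2$.

Assume that $d^TBd<0$ for some $d$, and fix any $v$. Sublinearity gives $F(v,y;Bd)+F(v,y;-Bd)\ge0$, so we may choose the sign of $d$ such that $F(v,y;Bd)\ge0$. For $\theta>0$,
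$$F\big(v,y;\nabla k(y)+B(p+\theta d)\big)=\theta F(v,y;Bd)\ge0,$$
and therefore
$$k(v)\ge k(y)-\tfrac12(p+\theta d)^TB(p+\theta d).$$
The right side tends to $\infty$ with $\theta$, which is impossible. So $B$ is positive semidefinite, and Lemma 2.6 shows that $k$ is convex. □

**Theorem 3.4** (Converse duality). *Let (H3) and (H4) hold, and let $(\bar u,\bar v,\bar w,\bar q,\bar s)$ be a global optimal solution of (SMND). Suppose that*

(i) *each of $\nabla_{x^1x^1}f(\cdot,\bar v^1)$ and $\nabla_{x^2x^2}g(\cdot,\bar v^2)$ is nonsingular at some point,*

(ii) *$f(\cdot,\bar v^1)$ and $g(\cdot,\bar v^2)$ are convex on $R^{|J_1|}$ and $R^{|J_2|}$,*

(iii) *either $X_2=R^{|J_2|}$, or (H3) also holds with the data of the second block.*

*Then some point $(\hat x,\bar v,\bar z,0,0)$ is feasible for (SMNP) and has the same objective value. It is globally optimal if (H1) and (H2) hold. Hypothesis* (ii) *may be omitted if $f,g$ are $C^3$, $X_1,X_2$ are the whole spaces, and (H3), (H4) hold in all directions.*

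*Proof.* Apply Theorems 3.2 and 3.3 through the symmetry described in the proof of Theorem 3.1. □

**Theorem 3.5** (Existence). *Let (H1)–(H4) hold. Let $f(\cdot,v^1)$ and $g(\cdot,v^2)$ be convex, and $f(x^1,\cdot)$ and $g(x^2,\cdot)$ concave, on the whole spaces, for all $x^i\in X_i$ and $v^i\in Y_i$. Suppose that* (i) *and* (iii) *of Theorem 3.2 hold for some $\bar x\in X_1\times X_2$, and that* (i) *and* (iii) *of Theorem 3.4 hold for some $\bar v\in Y_1\times Y_2$. Then both programs have global optimal solutions with zero auxiliary vectors, and their optimal values are equal.*

*Proof.* By Step 1 in the proof of Theorem 3.2 and its symmetric form, $L_i(\bar x^i,\cdot)\to-\infty$ at infinity in $Y_i$, and $L_i(\cdot,\bar v^i)\to\infty$ at infinity in $X_i$. A continuous convex-concave function on a product of closed convex sets with these two properties has a saddle point [18, Chapter VI, Proposition 2.2].

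Lemma 2.4, applied in each variable at a saddle point of $L_i$, gives the relations (3.10) and (3.11) there. These provide feasible points of the $i$th primal and dual blocks, with zero auxiliary vectors and with $\Phi_i=L_i=\Psi_i$. By Theorem 3.1, they are optimal. □

We now compare these results with [10, Theorem 3.2]. That theorem asserts the conclusion of part (a) below at a local optimum of the original primal, under the following hypotheses at that point:

(S1) $\nabla_{y^1y^1}f$ is nonsingular;

(S2) $\nabla_{y^2y^2}g$ is positive definite and $\bar r^T(\nabla_{y^2}g-\bar z^2)\ge0$, or it is negative definite and $\bar r^T(\nabla_{y^2}g-\bar z^2)\le0$;

(S3) $\bar a^2\ne0$;

(S4) one of the matrices $(\partial/\partial y^1_j)\nabla_{y^1y^1}f$ is positive or negative definite.

**Theorem 3.6** (Local solutions). *Let $f,g$ be $C^3$. Let $(\bar x,\bar y,\bar z,\bar p,\bar r)$ be a local optimal solution of the original primal at which $\nabla_{y^1y^1}f$ and $\nabla_{y^2y^2}g$ are nonsingular.*

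(a) *If $\bar p=0$ and $\bar r=0$, then for some $\bar w$ the point $(\bar x,\bar y,\bar w,0,0)$ is dual feasible and has the same objective value.*

(b) *Condition (S2) implies $\bar r=0$.*

(c) *If $K_1\neq\emptyset$, condition (S4) fails.*

*Proof.* We again work in one block and omit its index. By nonsingularity, the equation defining $a$ determines the auxiliary vector locally as a $C^1$ function of $(x,y,z,a)$.

(a) Fix $y=\bar y$. Since the auxiliary vectors vanish at the solution, up to terms of second order in $(x-\bar x,z-\bar z,a-\bar a)$ we have
$$\Phi_1=f(x,\bar y)+S(x\mid C)-\bar y^T(z-a),\qquad \Phi_2=g(x,\bar y)+S(x\mid C)-\bar y^Tz.$$
Varying $z$ in $D$ with $a$ fixed gives $\bar y^T\bar z=S(\bar y\mid D)$. In the first block, taking $a=\theta\bar a$ with $\theta$ near $1$ gives $\bar y^T\bar a=0$. So each block has the value $L(\bar x,\bar y)$. Varying $x$ and applying Lemma 2.4 gives (3.11) with $\hat y=\bar y$, which proves (a).

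(b) In the second block, fix $\bar x,\bar y,\bar z$ and take $a=\theta\bar a$. This preserves feasibility for $\theta$ near $1$, and
$$r=\bar r-(\theta-1)(\nabla_{yy}g)^{-1}\bar a.$$
The derivative of $\Phi_2$ at $\theta=1$ is $\bar r^T\bar a$, which must vanish. Hence
$$\bar r^T(\nabla_yg-\bar z)+\bar r^T\nabla_{yy}g\,\bar r=0,$$
and (S2) gives $\bar r=0$.

(c) In the first block, fix $\bar x,\bar z,\bar a$ and put $t=\bar z-\bar a$. Let $B(y)=\nabla_{yy}f(\bar x,y)$, and let $T(y)$ be the symmetric trilinear form of third derivatives in $y$. The auxiliary vector $p(y)$ satisfies
$$\nabla_yf+Bp=t,\qquad B+T[p,\cdot,\cdot]+Bp'(y)=0.\tag{3.12}$$
The point $\bar y$ is a local minimizer of $\phi(y)=f(\bar x,y)-y^Tt-\frac12p^TBp$. By (3.12), for every vector $e$,
$$\nabla\phi(y)^Te=-p^TBe-p^TBp'(y)e-\tfrac12T[p,p,e]=\tfrac12T(y)[p(y),p(y),e].\tag{3.13}$$

Suppose that (S4) holds for the index $j$, and let $e$ be the $j$th unit vector. Since $\nabla\phi(\bar y)=0$, (3.13) forces $\bar p=0$. Then (3.12) gives $p'(\bar y)=-I$, and (3.13) yields
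$$\frac{d}{d\theta}\phi(\bar y+\theta e)=\tfrac12\theta^2\,T(\bar y)[e,e,e]+o(\theta^2).$$
By (S4), $T(\bar y)[e,e,e]\ne0$. So $\phi(\bar y+\theta e)$ is strictly monotone near $\theta=0$, which contradicts local optimality. □

Thus, for $C^3$ data, [10, Theorem 3.2] can apply only when $K_1=\emptyset$ and (S4) is read as void. In that case it follows from (a) and (b), without (S3).

The first example below shows that our hypotheses can be met with $K_1\neq\emptyset$, that $\hat y$ may have to differ from $\bar y$, and that local optimality is not sufficient in Theorems 3.2 and 3.3.

*Example 3.7.* Take the original pair with $n=m=1$, $J_2=K_2=\emptyset$, and $C_1=D_1=\{0\}$. Let $k$ be smooth and even, with $k(0)=0$. Let $k''$ equal $2$ on $[0,1]$, be nonincreasing on $[1,2]$, and equal $1$ on $[2,\infty)$. Put
$$f(x,y)=\tfrac12x^2-k(y),\qquad E(y)=yk'(y)-k(y)-\tfrac12y^2k''(y).$$
Since $E'=-\frac12y^2k'''$, the function $E$ is nonnegative, vanishes on $[-1,1]$, and is a positive constant on $[2,\infty)$. For all $v,y,p$,
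$$k(v)-k(y)+\tfrac12k''(y)p^2+y\big(k'(y)+k''(y)p\big)=k(v)+E(y)+\tfrac12k''(y)(p+y)^2\ge0.$$
So (H1) holds in all directions with $F_2(v,y;a)=-ya$. Likewise, (H3) holds in all directions with $F_1(x,u;b)=-ub$. The programs are
$$\begin{aligned}
&\min\ \tfrac12x^2+E(y)+\tfrac12k''(y)(p+y)^2&&\text{subject to } k'(y)+k''(y)p\ge0,\\
&\max\ -k(v)-\tfrac12(u+q)^2&&\text{subject to } u+q\ge0.
\end{aligned}$$
The point $(x,y,p)=(0,1,-1)$ is globally optimal, with value $0$ and $p\neq0$. The dual attains this value only at $v=0$. Since $k'(3)>3$, the point $(0,3,-3)$ is feasible. It is locally optimal with value $E(3)>0$, which no dual feasible point attains.

*Example 3.8.* Hypothesis (i) cannot be deleted from Theorem 3.2. Keep the dimensions and the sets $C_1,D_1$ of Example 3.7, take all four cones equal to $R_+$, and let $f(x,y)=-x+x^2y$. This function is affine in $y$ and is a convex polynomial of degree at most two in $x$ for $y\ge0$. Hence (H1) and (H3) hold with $F_2(v,y;a)=(v-y)a$ and $F_1(x,u;b)=(x-u)b$. The primal constraint forces $x=0$, and the optimal value is $0$. The dual maximizes $-v(u+q)^2$ subject to $2v(u+q)\ge1$ and $v\ge0$, so all its feasible values are negative.

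## 4. Special Cases

We list some programs to which the results apply.

(i) The original pair is the pair of [10]. Hypothesis (iii) of Theorems 3.2 and 3.4 is automatic for it.

(ii) With $J_2=K_2=\emptyset$, the original pair becomes the Wolfe type pair of Gulati and Gupta [6].

(iii) With $J_1=K_1=\emptyset$, it becomes the Mond-Weir type pair of Hou and Yang [5]. Theorems 3.2 and 3.3 then require neither (S2) nor (S3).

(iv) With $J_2=K_2=\emptyset$, $X_1=P_1$, $Y_1=Q_1$, and $C_1=D_1=\{0\}$, we obtain sign- and cone-constrained Wolfe type pairs of the kind studied in [4, 7]. The proof of Theorem 3.6(c) varies only $y^1$ and $p$, so it applies to these pairs too.

(v) Part of the argument extends to higher-order pairs of the kind studied in [11, 12]. Let $h(x^1,y^1,p)$ be differentiable in $p$, with $h=0$ and $\nabla_ph=0$ at $p=0$. In (SMNP) and (H1), replace $\nabla_{y^1y^1}f\,p$ by $\nabla_ph$, and replace $-\frac12p^T\nabla_{y^1y^1}f\,p$ by $h-p^T\nabla_ph$. Treat the other three Hessians likewise, using three further such functions.

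**Corollary 4.1.** *For the higher-order pair in* (v), *Theorem 3.2 remains true if its hypotheses* (i)–(iii) *are replaced by the condition that each $L_i(\bar x^i,\cdot)$ has a unique maximizer on $Y_i$. This condition holds if $f(\bar x^1,\cdot)$ and $g(\bar x^2,\cdot)$ are strongly concave.*

*Proof.* The proof of Theorem 3.1 is unchanged. Steps 2 and 3 in the proof of Theorem 3.2 use only (3.5), the unique maximizer, and feasible points with zero auxiliary vectors. At such points the higher-order terms vanish. □

## 5. Concluding Remarks

Under the hypotheses above, the second-order assumptions used for weak duality force the inner maximum of $L_i$ to be attained at a unique point. This yields strong duality at global optima without (S2)–(S4) and, in the convex-concave case, the existence of solutions.

We have not determined whether concavity can be omitted from Theorem 3.2 when (H1) and (H2) hold only for feasible auxiliary vectors, or whether its hypothesis (iii) is necessary. Multiobjective programs are not covered.
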